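# Counting the Equilibrium Loads of the Social Medium Selection Game with Restricted Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the social medium selection game, each of $K$ content creators picks one of $J$ media, shares its audience with the others who picked it, and pays its dissemination cost. When everybody can use every medium, the pure Nash equilibria are known to have at most $\binom{J}{\lfloor J/2\rfloor}$ load vectors. We ask how many there can be when each creator has access to only some of the media. To every fixed connected family of access sets we attach an integer $d$, and we show that the largest number of equilibrium loads with at most $K$ creators, over all audiences and costs, is $\Theta(K^d)$. It is $\Theta(K^{2d/3})$ if the media have equal audiences and $\Theta(K^{d/2})$ if they have equal costs. When all access sets are allowed, $d=J-2$. When they are the edges of a graph, $d$ is determined by its weakly connected domination number. For identical media we prove the bound $3^{J-1}$, which is sharp up to a factor $O(\sqrt J)$.

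## I. Introduction

Content creators who compete for attention rarely face the same list of outlets. A group may be reserved to its members, a forum may require a given language, and a platform may be unavailable in some countries.

Lebeau, Touati, Altman and Abuzainab [1] modeled the choice of an outlet as a game in which every creator, or *seed*, can use each of $J$ media. The outcome of their game is almost determined. The number of seeds on a medium varies by at most one across equilibria, and there are at most $\binom{J}{\lfloor J/2\rfloor}$ equilibrium load vectors, however many seeds take part. In this paper we ask how many outcomes there can be once the seeds have different lists of media.

*Related work.* The closest result is the tight bound just quoted [1, Thm. 4 and Prop. 5]. It rests on the M-concavity of Rosenthal's potential [2], which makes every equilibrium a global maximizer. Fujishige et al. [3] use the same tool for symmetric games on extension-parallel networks. With restricted access an equilibrium need not maximize the potential, so this tool no longer describes all the equilibria.

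Altman and Touati [4] exhibit a three-link routing game whose number of equilibria grows with the ratio of two cost slopes. Some strategies there use two links. Milchtaich proves the existence of pure equilibria for player-specific utilities [5] and generic uniqueness in large games [6]. Cominetti et al. [7] study the convergence of atomic equilibria to nonatomic ones.

For identical media with restricted access, the equilibria are known as stable assignments or locally optimal semi-matchings. Their efficiency [8] and distributed computation [9] have been studied. We know of no earlier work that determines the growth of the number of equilibrium loads under restricted access.

*Contributions of this paper.* We define the *dimension* $d$ of a connected family of access sets. Our main result (Theorem 6) is that the worst-case number of equilibrium loads with at most $K$ seeds has order $K^{d}$ in general, $K^{2d/3}$ for equal audiences and $K^{d/2}$ for equal costs. The worst-case audiences and costs depend on $K$, and we show that they must when $d\ge1$. We characterize the families with $d=0$, which are exactly those for which the bound of [1] always holds. For identical media, we show that the count is bounded in terms of $J$ alone, and that its exponential growth rate rises from $2$ to exactly $3$.

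Two devices in our proofs are classical: following the players who move between two assignments, and counting lattice points by their residues, in the manner of Minkowski.

## II. Model and Notations

Let $\mathbb J=\{1,\dots,J\}$ be the set of media, with $J\ge2$. Medium $j$ has an audience $N_j>0$ and a dissemination cost $\gamma_j\ge0$. Each seed $k\in\{1,\dots,K\}$ has a nonempty *access set* $A_k\subseteq\mathbb J$ and selects a medium $s_k\in A_k$. The *load* $\ell_j$ is the number of seeds that select $j$. Each of them receives $f_j(\ell_j)$, where
$$f_j(a)=\frac{N_j}{a}-\gamma_j .$$
These data form a *setting* $\Gamma$. The game of [1] is the case where $A_k=\mathbb J$ for all $k$.

All equilibria in this paper are pure. We denote by $\mathcal E_\Gamma$ the set of load vectors of the Nash equilibria. It is nonempty because $\Gamma$ is a congestion game [2].

A family of subsets of $\mathbb J$ defines a graph on $\mathbb J$, in which two media are adjacent if some set contains both. The *components* of the family are those of this graph, isolated media included. An *access structure* is a connected family $\mathcal H$ of nonempty subsets of $\mathbb J$. (A disconnected family would split the game into independent games.) A setting is *on* $\mathcal H$ if every $A_k$ belongs to $\mathcal H$. Some sets of $\mathcal H$ may be unused.

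We also use the following notations:

- $x(U)=\sum_{j\in U}x_j$ for $U\subseteq\mathbb J$;
- $\operatorname{diam}Z=\max_{x,y\in Z}\|x-y\|_\infty$;
- $(e_j)_j$ is the standard basis of $\mathbb R^J$.

In asymptotic statements about $K$, the implied constants depend only on $J$.

## III. Discrete Equilibrium Analysis

### A. Nash equilibria

A profile $s$ with loads $\ell$ is an equilibrium if and only if
$$f_{s_k}(\ell_{s_k})\ge f_j(\ell_j+1)\qquad\text{for all }k\text{ and all }j\in A_k. \tag{1}$$
It is *strict* if all these inequalities are strict.

Consider two equilibria with loads $x$ and $y$. A seed *moves from $i$ to $j$* if it selects $i$ in the first and $j\ne i$ in the second. In that case (1) gives
$$f_i(x_i)\ge f_j(x_j+1)\qquad\text{and}\qquad f_j(y_j)\ge f_i(y_i+1). \tag{2}$$

To build examples, we need one population of seeds that can produce many prescribed loads.

**Lemma 1.** *Let $(S_A)_{A\in\mathcal H}$ be a connected family with $\emptyset\ne S_A\subseteq A$, and let $m\ge1$ be an integer. Let $Z$ be a nonempty set of integer vectors with a common sum, with $\operatorname{diam}Z\le m$ and with all entries at least $|\mathcal H|Jm$. Then one can choose seeds with access sets in $\mathcal H$ so that each vector of $Z$ is the load of a profile with $s_k\in S_{A_k}$ for all $k$.*

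*Proof.* Fix $z\in Z$. Each medium lies in at least one and at most $|\mathcal H|$ of the sets $S_A$. We can therefore write $z_j=\sum_{A:\,j\in S_A}n_{A,j}$ with integers $n_{A,j}\ge Jm$. Place $n_{A,j}$ seeds with access set $A$ on medium $j$.

For $\ell\in Z$, the vector $\ell-z$ is a sum of at most $Jm$ vectors $e_j-e_i$. To realize one of them, take a simple path from $i$ to $j$ in the graph of the family. Along each edge, transfer one seed whose set $S_A$ contains that edge. Each path removes at most one seed from each medium, so no $n_{A,j}$ becomes negative. ∎

### B. The dimension of an access structure

**Definition 2.** Let $R$ be a sequence of distinct media. For $A\in\mathcal H$, the *pruned set* $A^R$ consists of $A\setminus R$ together with the earliest member of $R$ that lies in $A$, if there is one. Let $c(R)$ be the number of components of $(A^R)_{A\in\mathcal H}$. The *dimension* of $\mathcal H$ is
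$$d(\mathcal H)=\max\{\,|R|-1 : c(R)=1\,\}.$$

A sequence of length one prunes nothing, so $d(\mathcal H)\ge0$. Adding singletons to $\mathcal H$ does not change its dimension.

**Lemma 3.** *Every sequence $R$ satisfies $|R|-c(R)\le d(\mathcal H)$.*

*Proof.* Suppose that $c(R)\ge2$. As $\mathcal H$ is connected, some $A\in\mathcal H$ contains a medium $v$ outside the component of $A^R$. Necessarily $v\in R$. Deleting $v$ from $R$ shrinks no pruned set and adds $v$ to $A^R$. Thus $c(R)$ drops by at least one, and $|R|-c(R)$ does not decrease. Repeat until $c(R)=1$. ∎

The *weakly connected domination number* $\operatorname{wcd}(G)$ of a connected graph $G$ is the least size of a vertex set $C$ such that the edges meeting $C$ form a connected spanning subgraph [10].

**Proposition 4.**

*(a) If $\mathcal H$ consists of all sets of at least $t$ media, where $2\le t\le J$, then $d(\mathcal H)=J-t$. The family of all nonempty sets has dimension $J-2$.*

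*(b) If $\mathcal H$ is the edge set of a connected graph $G$ on $\mathbb J$, then $d(\mathcal H)=J-1-\operatorname{wcd}(G)$.*

*(c) We have $d(\mathcal H)=0$ if and only if every set of $\mathcal H$ is $\mathbb J$ or a singleton. In that case every setting on $\mathcal H$ satisfies $\operatorname{diam}\mathcal E_\Gamma\le1$ and $|\mathcal E_\Gamma|\le\binom{J}{\lfloor J/2\rfloor}$.*

*Proof.* (a) If $R$ is nonempty and $c(R)=1$, the last member $v$ of $R$ lies in some $A^R$. Then $A\cap R=\{v\}$, so $J-|R|\ge t-1$. Conversely, let $C$ be a set of $t-1$ media and let $R$ list the others. The sets $C\cup\{v\}$ with $v\in R$ are not pruned, and they connect $\mathbb J$. The second claim follows by adding singletons to the case $t=2$.

(b) Pruning destroys exactly the edges with both ends in $R$. Take $C=\mathbb J\setminus R$.

(c) The condition is sufficient by (a) with $t=J$. Suppose instead that some $A\in\mathcal H$ has $2\le|A|<J$. Starting from $A$, repeatedly add a set of $\mathcal H$ that meets the current union and enlarges it. Let $W$ be the last union different from $\mathbb J$, and let $A'$ be the set added to it. Choose $u\in A'\setminus W$, $w\in A'\cap W$ and $v\in W\setminus\{w\}$, and let $R=(u,v)$. The sets that make up $W$ are not pruned, and $(A')^R$ contains $\{w\}\cup(\mathbb J\setminus W)$. Hence $c(R)=1$ and $d(\mathcal H)\ge1$.

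The last claim is the bound of [1], and we check that singletons do not affect it. Let $x,y\in\mathcal E_\Gamma$ with $x_i>y_i$ and $y_j>x_j$. Some seed with access set $\mathbb J$ selects $i$ in the first equilibrium, and some such seed selects $j$ in the second. Hence
$$f_i(x_i)\ge f_j(x_j+1)\ge f_j(y_j)\ge f_i(y_i+1)\ge f_i(x_i).$$
All these terms are equal, so $x_i=y_i+1$ and $y_j=x_j+1$. Thus $\mathcal E_\Gamma$ lies in one layer of a translate of $\{0,1\}^J$. ∎

### C. Properties of the equilibria for identical media

**Theorem 5.** *Suppose that all media have the same audience and the same cost. Then, for any number of seeds and any access sets,*
$$|\mathcal E_\Gamma|\le 3^{J-1}\qquad\text{and}\qquad\operatorname{diam}\mathcal E_\Gamma\le J-1 .$$
*The second bound is attained for every $J$. The first is attained up to a factor $O(\sqrt J)$.*

*Proof.* Let $x\neq y$ be in $\mathcal E_\Gamma$ and let $z=y-x$. If a seed moves from $i$ to $j$, then (2) reads $x_i\le x_j+1$ and $y_j\le y_i+1$. Hence $z_j\le z_i+2$.

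The vector $z$ is nonzero and has sum zero, so it takes at least two values. Let $t$ be any of its values other than the smallest, and let $U=\{j:z_j\ge t\}$. Then $z(U)>0$, so some seed moves into $U$ from outside. It follows that *consecutive distinct values of $z$ differ by $1$ or $2$*.

In particular $z$ is not constant modulo $3$. The map
$$\ell\longmapsto(\ell_j-\ell_1 \bmod 3)_{2\le j\le J}$$
is therefore injective on $\mathcal E_\Gamma$, which proves the first bound. If $D=\max_j z_j$, sorting the entries of $z$ gives
$$0=z(\mathbb J)\ge\sum_{a=0}^{J-1}(D-2a)=J(D-J+1),$$
which proves the second.

For tightness, note that a profile is an equilibrium whenever the loads within each access set differ by at most one. On the path $\mathcal H=\{\{j,j+1\}:j<J\}$, Lemma 1 realizes both $x_j=J^3+j$ and $y_j=J^3+J+1-j$. These vectors are at distance $J-1$.

On the star $\mathcal H=\{\{j,J\}:j<J\}$, Lemma 1 realizes all vectors with $\ell_J=J^3$ and $\ell_j=J^3+\sigma_j$ for $j<J$, where $\sigma\in\{-1,0,1\}^{J-1}$ has sum zero. Their number is a central trinomial coefficient, of order $3^J/\sqrt J$. ∎

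## IV. Asymptotic Behavior

We now let the media differ, and consider a fixed access structure with many seeds.

### A. Intuition

Take three media with zero costs and audiences $N_1=N_2=n^2$ and $N_3=n$. Give the access set $\{1,3\}$ to $n^2+n$ seeds, and $\{2,3\}$ to as many others. For $0\le a\le n$, put $a$ seeds of the first kind and $n-a$ of the second on medium 3. The loads are
$$(n^2+n-a,\; n^2+a,\; n).$$
A seed on medium 3 receives $1$ and would receive less elsewhere. Any other seed receives at least $n/(n+1)$, which is what it would receive on medium 3. We thus have $n+1\approx\sqrt{K/2}$ equilibrium loads.

Medium 3 acts as a *relay*: its own load is constant, but it passes load between the two others. A rough calculation predicts how much. A relay with audience $N'$ and load $q$ passes at most $q$ seeds. One more seed lowers its utility by about $N'/q^2$, against $N/K^2$ on a large medium with audience $N$. The large loads should therefore be free to vary by about
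$$\min\left\{q,\ \frac{N'}{N}\,\frac{K^2}{q^2}\right\}.$$
This can have order $K$ if the audiences are unconstrained. If $N'=N$, the best choice is $q\approx K^{2/3}$. Equal costs force $N'/q\approx N/K$, and the best choice is then $q\approx K^{1/2}$. In Definition 2, the sequence $R$ lists the large media by decreasing utility, and the other media are relays.

### B. Asymptotic Analysis

The next theorem shows that this mechanism gives the correct order on every access structure.

**Theorem 6.** *Let $\mathcal H$ be an access structure of dimension $d\ge1$. As $K\to\infty$, the maxima of $|\mathcal E_\Gamma|$ and $\operatorname{diam}\mathcal E_\Gamma$ over the settings on $\mathcal H$ with at most $K$ seeds are as follows.*

| Constraint on the media | $\max\lvert\mathcal E_\Gamma\rvert$ | $\max\operatorname{diam}\mathcal E_\Gamma$ |
|---|---|---|
| none | $\Theta(K^{d})$ | $\Theta(K)$ |
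| $N_1=\dots=N_J$ | $\Theta(K^{2d/3})$ | $\Theta(K^{2/3})$ |
| $\gamma_1=\dots=\gamma_J$ | $\Theta(K^{d/2})$ | $\Theta(K^{1/2})$ |

*The lower bounds hold even if only strict equilibria are counted. The first row remains true if the $f_j$ range over all strictly decreasing functions.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

With Proposition 4(c), this gives a dichotomy. Either the bound of [1] holds for every setting on $\mathcal H$, or some settings on $\mathcal H$ with equal costs have $\Omega(\sqrt K)$ equilibrium loads. For $J\ge3$, Proposition 4(a) shows that barring each seed from a single medium is enough to reach the second case.

The extremal audiences and costs depend on $K$, and this cannot be avoided.

**Proposition 7.** *Let $\rho\ge1$, and consider media with $\max_jN_j\le\rho\min_jN_j$.*

*(a) On an access structure of dimension $d$, the maximum of $|\mathcal E_\Gamma|$ over such settings with equal costs and at most $K$ seeds is $\Theta\big(\min\{\rho,\sqrt K\}^d\big)$.*

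*(b) For arbitrary costs, let $\delta$ be the least positive difference between two costs, with $\delta=\infty$ if there is none. Let $M=\lceil\max\{\rho,\max_jN_j/\delta\}\rceil$. Then, whatever the seeds and their access sets, $\operatorname{diam}\mathcal E_\Gamma<J^2M$, and hence $|\mathcal E_\Gamma|\le(J^2M)^{J-1}$.*

The proof is also given in the appendices.

The conclusion of [1] suggests letting the utilities depend on the seed. Restricted access already attains the largest order of growth possible in that model, namely $K^{J-2}$.

**Proposition 8.** *If each seed $k$ has its own access set and its own strictly decreasing utilities $f_{k,j}$, then $|\mathcal E_\Gamma|\le J\,2^J(K+1)^{J-2}$.*

*Proof.* Suppose that $x,y\in\mathcal E_\Gamma$ are congruent modulo $2$ and differ in every coordinate. Some seed $k$ moves into the set $\{j:y_j>x_j\}$ from outside, say from $i$ to $j$. Then $y_j\ge x_j+2$ and $y_i\le x_i-2$. The first inequality of (2) gives
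$$f_{k,j}(y_j)<f_{k,j}(x_j+1)\le f_{k,i}(x_i)<f_{k,i}(y_i+1),$$
which contradicts the second. So any two equilibrium loads in the same parity class agree in some coordinate. Each of the $2^J$ classes therefore contains at most $J(K+1)^{J-2}$ of them. ∎

## V. Conclusion

For every access structure, we have found the order of the largest number of equilibrium loads as the number of seeds grows. Its exponent is the dimension of the structure multiplied by $1$, $2/3$, $1/2$ or $0$, according to whether the media may differ in both parameters, only in cost, only in audience, or not at all.

The dependence on $J$ is less well understood. We have not optimized the constants in Theorem 6. For identical media, the maximum lies between $\Omega(3^J/\sqrt J)$ and $3^{J-1}$, and we leave this gap open.

## Appendix A. Proof of the Upper Bounds

### A. Regular utilities

In this appendix there are $K\ge1$ seeds, and the $f_j$ are arbitrary strictly decreasing functions on $\{1,\dots,K+1\}$. The value $f_j(0)$ plays no role in (1), and we set $f_j(0)=2f_j(1)-f_j(2)$. For $0\le a\le K$, define the *window* of medium $j$ at load $a$ and its *width* by
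$$I_j(a)=[f_j(a+1),f_j(a)],\qquad w_j(a)=f_j(a)-f_j(a+1).$$
Let $\omega>0$ be the smallest of all these widths. For an integer $M\ge1$, call the utilities *$M$-regular* if $w_j(a)\le M\omega$ for all $j$ and all $a$ with $M\le a\le K$.

**Proposition 9.** *A setting on $\mathcal H$ with $M$-regular utilities satisfies*
$$|\mathcal E_\Gamma|\le C_J\,(2JM+1)^{d(\mathcal H)}\qquad\text{and}\qquad\operatorname{diam}\mathcal E_\Gamma<J^2M,$$
*where $C_J$ depends only on $J$.*

This implies the upper bounds of Theorem 6 and Proposition 7(a), by the four cases below. In the last two we use that (1) is unchanged when one strictly increasing function is applied to all utilities.

- All utilities are $(K+1)$-regular, since the condition is then empty.
- If all audiences equal $N$, then $w_j(a)=N/(a(a+1))$ for $a\ge1$, and $\omega\ge N/(2K^2)$. We may take $M=\lceil2K^{2/3}\rceil$.
- If all costs are equal, we may replace $f_j(a)$ by $\ln N_j-\ln a$. Then $1/(a+1)\le w_j(a)\le1/a$ for $a\ge1$, and we may take $M=\lceil\sqrt{K+1}\,\rceil$.
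- If all costs are equal, we may instead replace $f_j(a)$ by $-a/N_j$. Then $w_j(a)=1/N_j$, and we may take $M=\lceil\rho\rceil$.

### B. The number of equilibrium loads

We sort the equilibrium loads into boundedly many classes, and encode each member of a class by at most $d(\mathcal H)$ integers.

Let $\ell\in\mathcal E_\Gamma$, and fix an equilibrium with these loads. In what follows, the window and width of $j$ are taken at load $\ell_j$. For each set $A$ that is the access set of some seed, let
$$\lambda_A=\max_{j\in A}f_j(\ell_j+1),\qquad T_A=\{j\in A: f_j(\ell_j)\ge\lambda_A\}.$$
By (1), every seed with access set $A$ selects a medium of $T_A$. Moreover $\lambda_A\in I_j(\ell_j)$ for all $j\in T_A$. Let $G$ be the graph of the family $(T_A)$. Media that are adjacent in $G$ thus have intersecting windows.

Order the media by increasing width, breaking ties by index. A medium is a *root* if none of its neighbors in $G$ precedes it. For every other medium $j$, choose a preceding neighbor $p(j)$, called its *parent*. This partitions $\mathbb J$ into rooted trees.

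The window of $j$ meets that of its parent and is at least as wide, so it contains an endpoint of the parent's window. We can therefore choose $\varepsilon_j\in\{0,1\}$ with
$$f_j(\ell_j+1)\le f_{p(j)}(\ell_{p(j)}+\varepsilon_j)\le f_j(\ell_j). \tag{3}$$

A medium is *narrow* if its width is at most $M\omega$. By regularity, every other medium has load less than $M$. The *blocks* are the components of the graph on $\mathbb J$ formed by the tree edges and by the edges of $G$ with two narrow ends. Each block is a union of trees and lies in one component of $G$.

The *pattern* of $\ell$ consists of the sets $T_A$, the map $p$, the bits $\varepsilon_j$, the set of narrow media, and the vector $\ell\bmod2$. The number of patterns is at most some $C_J$ depending only on $J$. A pattern determines $G$, the roots and the blocks. We now fix a pattern that occurs, with $r$ roots, $b$ blocks, and $c$ components of $G$.

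**Lemma 10.** $r-c\le d(\mathcal H)$.

*Proof.* Take a load $\ell$ with this pattern, and let $R$ list the roots by nonincreasing $f_v(\ell_v)$. Two roots are never adjacent, so each $T_A$ contains at most one. Suppose that $T_A$ contains the root $v$, and that $v'$ is another root in $A$. Then $v'\notin T_A$, so $f_{v'}(\ell_{v'})<\lambda_A\le f_v(\ell_v)$. Hence $v$ is the earliest member of $R$ in $A$.

This shows that $T_A\subseteq A^R$ in all cases, so $c(R)\le c$. Lemma 3 concludes. ∎

In each block $B$, fix a root $v_B$. In each component of $G$, mark one block. The *code* of a load $\ell$ with our pattern consists of the following integers:

1. for each block $B$ and each root $v\ne v_B$ of $B$, the integer $\big\lfloor\big(f_v(\ell_v)-f_{v_B}(\ell_{v_B})\big)/\omega\big\rfloor$;
2. for each unmarked block $B$, the total load $\ell(B)$.

The code has $(r-b)+(b-c)=r-c$ entries.

**Lemma 11.** *Each entry of the code takes at most $2JM+1$ values.*

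*Proof.* Consider a block with at least two roots. Its trees are connected to one another by edges with narrow ends, and the parent of a narrow medium is narrow. Hence the narrow media of the block include all its roots and induce a connected subgraph of $G$. The union of their windows is then an interval of length at most $JM\omega$. Entries of the first kind therefore lie in $[-JM,JM]$.

Now let $K_B$ be the number of seeds $k$ such that $T_{A_k}$ contains a narrow medium of $B$. This number depends only on the pattern. The narrow media of a set $T_A$ all lie in one block. So a seed that selects a narrow medium is counted in $K_B$ if and only if it is counted in $\ell(B)$. At most $JM$ seeds select other media, and hence $|\ell(B)-K_B|\le JM$. ∎

**Lemma 12.** *Two loads $x,y\in\mathcal E_\Gamma$ with the same pattern and the same code are equal.*

*Proof.* The total load of a component of $G$ is the number of seeds $k$ with $T_{A_k}$ in that component. It is thus the same for $x$ and $y$. Hence $x(B)=y(B)$ for every block $B$, marked or not.

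Fix a block $B$. By symmetry, assume that $y_{v_B}\ge x_{v_B}$. For any other root $v$ of $B$, equality of the codes gives
$$f_v(y_v)-f_v(x_v)<\omega+f_{v_B}(y_{v_B})-f_{v_B}(x_{v_B})\le\omega .$$
If $y_v<x_v$, the left side would be at least $\omega$. So $y_v\ge x_v$.

Next, let $j\in B$ have parent $i$, and suppose that $y_i\ge x_i$. Applying (3) to $y$ and to $x$ gives
$$f_j(y_j+1)\le f_i(y_i+\varepsilon_j)\le f_i(x_i+\varepsilon_j)\le f_j(x_j).$$
Hence $y_j\ge x_j-1$. Since $x_j$ and $y_j$ have the same parity, $y_j\ge x_j$.

By induction along the trees, $y_j\ge x_j$ throughout $B$. As $x(B)=y(B)$, the two vectors agree on $B$. ∎

By Lemmas 10–12, each pattern accounts for at most $(2JM+1)^{d(\mathcal H)}$ loads. This proves the first bound of Proposition 9.

### C. The distance between equilibrium loads

Consider two equilibria with loads $x$ and $y$, and suppose that $y_t-x_t\ge J^2M$ for some medium $t$. Draw an arc from $i$ to $j$ if at least $M$ seeds move from $i$ to $j$. Let $U$ be the set of media from which $t$ can be reached, $t$ included.

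Fewer than $J^2M$ seeds move into $U$ from outside, so $y(U)-x(U)<y_t-x_t$. Hence some $i_0\in U$ has $y_{i_0}<x_{i_0}$. Take a simple directed path from $i_0$ to $t$.

Let $\Delta_j=f_j(x_j+1)-f_j(y_j)$. On each arc from $i$ to $j$, (2) gives
$$\Delta_j\le f_i(x_i)-f_i(y_i+1)=\Delta_i+w_i(x_i)+w_i(y_i).$$
For $i=i_0$ the middle term is at most $0$. Each of the at most $J-2$ interior media of the path has $x_i\ge M$ and $y_i\ge M$, so both of its widths are at most $M\omega$. Therefore
$$(y_t-x_t-1)\,\omega\le\Delta_t\le2(J-2)M\omega .$$
This contradicts $y_t-x_t\ge J^2M$ and completes the proof of Proposition 9. ∎

*Proof of Proposition 7(b).* Suppose that $y_t-x_t\ge J^2M$ with the stated $M$, and construct the same path. On an arc from $i$ to $j$ we have $x_i\ge M$ and $y_j\ge M$. Hence (2) gives
$$-\gamma_j<f_j(x_j+1)\le f_i(x_i)\le\delta-\gamma_i,\qquad -\gamma_i<f_i(y_i+1)\le f_j(y_j)\le\delta-\gamma_j .$$
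Thus $|\gamma_i-\gamma_j|<\delta$, and all media on the path have the same cost. Along the path, (2) therefore also holds for the utilities $-a/N_j$. These are $M$-regular because $M\ge\rho$, and the computation above gives the same contradiction. ∎

## Appendix B. A Tight Class of Settings

Let $d=d(\mathcal H)\ge1$ and $r=d+1$. Choose $R=(v_1,\dots,v_r)$ with $c(R)=1$, and call the media outside $R$ relays. Let $m\ge1$ be an integer, let $q=|\mathcal H|Jm$, and let $L\ge q$ be an integer to be chosen below.

Consider the integer vectors $\ell$ such that
$$\ell_j=q\ \text{ for every relay }j,\qquad L\le\ell_{v_1}\le\dots\le\ell_{v_r}<L+m .$$
There are at least $m^r/r!$ of them, and their sums take at most $rm$ values. Some set $Z$ of these vectors therefore has a common sum and satisfies
$$|Z|\ge\frac{m^d}{r\cdot r!}.$$
A vector of $Z$ is determined by its entries at $v_1,\dots,v_d$. Hence $|Z|\le(\operatorname{diam}Z+1)^d$, and $\operatorname{diam}Z=\Omega(m)$ as $m\to\infty$.

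Apply Lemma 1 with $S_A=A^R$. We obtain one population of at most $J(L+m)\le2JL$ seeds that realizes every $\ell\in Z$ with each seed in its pruned set.

Give the media of $R$ the audience $N$ and the cost $N/L$. Give the relays the audience $N'$ and the cost $N'/q$. Their respective utilities are
$$g(a)=\frac Na-\frac NL,\qquad h(a)=\frac{N'}a-\frac{N'}q .$$
We will choose the parameters so that $h(q+1)\le g(L+m)$, that is,
$$\frac{N'}{q(q+1)}\ge\frac{Nm}{L(L+m)}. \tag{4}$$

**Lemma 13.** *Under (4), every profile with load $\ell\in Z$ in which each seed uses its pruned set is a strict equilibrium.*

*Proof.* A seed on a relay receives $h(q)=0$. A deviation would give it $h(q+1)<0$ on another relay, or at most $g(L+1)<0$ on a medium of $R$.

Now consider a seed with access set $A$ on a medium $v\in R$. It receives $g(\ell_v)>g(L+m)\ge h(q+1)$, so it would lose by joining a relay. Since $v\in A^R$, any other $v'\in A\cap R$ comes later in $R$. Hence $\ell_{v'}\ge\ell_v$, and $g(\ell_{v'}+1)<g(\ell_v)$. ∎

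Each of the following choices satisfies (4) and $L\ge q$. In the last one, all costs equal $1$.

| Constraint on the media | $N$ | $N'$ | $L$ | Number of seeds |
|---|---|---|---|---|
| none | $1$ | $m$ | $q$ | $O(m)$ |
| equal audiences | $1$ | $1$ | $\lceil(q+1)\sqrt m\,\rceil$ | $O(m^{3/2})$ |
| equal costs | $qm$ | $q$ | $qm$ | $O(m^2)$ |

With at most $K$ seeds, we may thus take $m$ of order $K$, $K^{2/3}$ and $K^{1/2}$ respectively. Since $Z\subseteq\mathcal E_\Gamma$, this proves the lower bounds of Theorem 6.

In the last row the ratio of the audiences is $m$. Taking $m$ of order $\min\{\rho,\sqrt K\}$ gives the lower bound of Proposition 7(a). If this minimum is below a constant depending on $J$, or if $d=0$, that bound follows from $\mathcal E_\Gamma\ne\emptyset$. ∎
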